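# Long weak Wolfe steps can make a family of hybrid three-term conjugate gradient methods slower than steepest descent for every conjugate parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the hybrid three-term conjugate gradient family of Jiang, Liao, Yin and Jian, which converges under the weak Wolfe line search for every conjugate parameter. We show that no conjugate parameter gives it an accelerated rate under this line search with their constants $\delta=0.01$ and $\eta=0.4$. On every strictly convex quadratic with condition number $\kappa\ge2$, we construct a starting point and a weak Wolfe step rule for which every member needs at least $(\kappa-1)\ln(1/\varepsilon)-4$ iterations to reduce the optimality gap by the factor $\varepsilon^2$. For large $\kappa$, this is about twice the worst case of steepest descent with exact line search. We then determine the rate of all members for $0<\eta<1$, small $\delta$ and $\kappa\ge2/\delta$. If the steps are near the upper end of the Wolfe interval, the rate is $1-\frac{2}{\kappa}\frac{1-\eta}{1+\eta}(1+O(\delta))$ on an open cone of starting points, in any dimension. The results concern steps that overshoot the line minimizer, and do not apply to accurate line searches.

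**Keywords** Hybrid three-term conjugate gradient method · Weak Wolfe line search · Lower bound · Convergence rate · Convex quadratic

**Mathematics Subject Classification (2010)** 65K10 · 90C30 · 90C60

## 1 Introduction

Consider the unconstrained problem

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is smooth with gradient $g$. A conjugate gradient method (CGM) generates $x_{k+1}=x_k+\alpha_kd_k$, where $d_k$ combines $-g_k=-g(x_k)$ with a multiple of $d_{k-1}$. The step-length is often required to satisfy the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{2}$$

with $0<\delta<\sigma<1$. The Hestenes-Stiefel (HS) [1] and Dai-Yuan (DY) [2] choices of the multiple, called the conjugate parameter, are

$$\beta_k^{\rm HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

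Jiang, Liao, Yin and Jian [3] introduced a three-term family in which the conjugate parameter is free and the third term has a weight $\eta\in(0,1)$. For bounded level sets and Lipschitz gradients, they proved $\liminf_k\|g_k\|=0$ under (2) for every choice of the parameter. It is natural to ask how much speed a good choice can guarantee.

Several negative results on the speed of CGMs are known. Crowder and Wolfe [4] and Powell [5] showed that a nonstandard first direction can reduce the CGM on a quadratic to linear convergence. Das Gupta et al. [6] computed smooth strongly convex examples on which a few iterations of the Polak-Ribière-Polyak or Fletcher-Reeves method, with exact line search, do no better than steepest descent. These results treat fixed formulas. Goujaud et al. [7] excluded acceleration for all constant tunings of the heavy-ball method, but they need nonquadratic functions. We know of no earlier lower bound for the family of [3].

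In this paper, we give lower bounds that hold on quadratics, for all iterations and for all adaptive choices of the conjugate parameter. Our contributions are the following.

- For $\delta=0.01$ and $\eta=0.4$, the values used in [3], and for large condition number $\kappa$, suitable weak Wolfe steps make every member about twice as slow as the worst case of steepest descent with exact line search. As $\delta\to0$, the proved slowdown tends to $(1+\eta)/(1-\eta)$ for $\eta<1$.
- The range $\eta<1$ is exactly where this slowdown bound stays finite as $\delta\to0$, among $0\le\eta\le5/4$. It has order $\delta^{-1/2}$ at $\eta=1$ and order $\delta^{-1}$ for $1<\eta\le5/4$.
- For $0<\eta<1$, small $\delta$ and steps near the longest allowed by (2), the factor $(1+\eta)/(1-\eta)$ is exact up to a relative error $O(\delta)$. This holds for every member and every quadratic with $\kappa\ge2/\delta$, on an open cone of starting points.
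- For small fixed $\delta$ and the longest steps, we give an example on which the hybrid method of Dai and Yuan [8] achieves a fixed relative decrease in $O(\ln\kappa)$ iterations, while every member needs $\Omega(\kappa)$.

Section 2 recalls the family and gives the step rule. Section 3 proves the lower bound and the convergence rate. Section 4 contains the comparison with [8], and Section 5 concludes.

## 2 Motivation and algorithm

Dai and Yuan [8] proposed the two-term CGM with parameter $\max\{0,\min\{\beta_k^{\rm HS},\beta_k^{\rm DY}\}\}$, which we call the HD method. The family of [3] builds on it by taking $d_1=-g_1$ and, for $k\ge2$,

$$d_k=-g_k+(1-\lambda_k)\beta_k^{\rm new}d_{k-1}+\lambda_k\theta_kg_{k-1},\tag{3}$$

$$\beta_k^{\rm new}=\max\{0,\min\{\beta_k,\beta_k^{\rm DY}\}\},\quad \lambda_k=\frac{|g_k^Td_{k-1}|}{\|g_k\|\|d_{k-1}\|},\quad \theta_k=-\eta\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}.\tag{4}$$

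By a *member* we mean any way of choosing the real numbers $\beta_k$. It may use the whole history, the objective function and the step rule. We allow $\eta\ge0$ and write

$$\gamma=\frac{1-\eta}{1+\eta}.$$

Throughout, $f$ is a strictly convex quadratic. Translating $x$ and scaling $f$ do not change the possible runs of the family, so we take

$$f(x)=\tfrac12x^TAx,$$

where $A$ is symmetric with largest eigenvalue $1$ and smallest eigenvalue $1/\kappa$. Let $e$ and $w$ be unit eigenvectors for these two eigenvalues, and put $e_k=(-1)^{k-1}e$.

For a descent direction $d_k$, let $\omega_k=\alpha_kd_k^TAd_k/(-g_k^Td_k)$ be the ratio of $\alpha_k$ to the exact step-length. Then

$$g_{k+1}^Td_k=(1-\omega_k)g_k^Td_k,\qquad f(x_{k+1})-f(x_k)=\left(1-\tfrac{\omega_k}{2}\right)\alpha_kg_k^Td_k.\tag{5}$$

Hence (2) is equivalent to

$$1-\sigma\le\omega_k\le2-2\delta.\tag{6}$$

For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least $N$ with $f(x_{N+1})\le\varepsilon^2f(x_1)$. By the Kantorovich inequality, steepest descent with exact line search satisfies $f(x_{k+1})\le(\frac{\kappa-1}{\kappa+1})^2f(x_k)$. From any starting point it therefore has

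$$N(\varepsilon)\le\left\lceil\frac\kappa2\ln\frac1\varepsilon\right\rceil.\tag{7}$$

The following informal observation motivates our construction. Suppose that the gradient is nearly parallel to $e$ and that $\omega_{k-1}$ is close to $2$. The step almost reverses the gradient, so $\lambda_k\approx1$ and $\theta_k\approx\eta$. The conjugate parameter then has almost no effect, and $d_k\approx-g_k+\eta g_{k-1}$. This multiplies the oscillating component of the gradient by $1+\eta$ and the slowly varying components by $1-\eta$. The oscillating component determines the step-length, so progress on the others is multiplied by $\gamma$.

To maintain this situation, we keep the iterates on two rays. This pattern comes from Akaike's analysis of steepest descent [9]. Relaxed steepest descent steps were studied in [10, 11], and, as in [9, 11], we follow the dynamics of a normalized gradient.

---

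**Algorithm 1** The family with the two-ray step rule.

**Step 0.** Given $0<t\le1/10$, set $x_1=e+\kappa\sqrt t\,w$, $d_1=-g_1$ and $k:=1$.

**Step 1.** Choose $\alpha_k>0$ so that $x_{k+1}=x_k+\alpha_kd_k$ is a positive multiple of $e_{k+1}+\kappa\sqrt t\,w$.

**Step 2.** Take any $\beta_{k+1}$ and compute $d_{k+1}$ from (3) and (4).

**Step 3.** Increase $k$ by one and return to Step 1.

---

## 3 The lower bound and the convergence rate

In this section, we first rewrite the iteration in coordinates adapted to $e$. We then analyze Algorithm 1, and finally treat general long steps. We use the representation

$$g_k=p_k(e_k+u_k),\quad d_k=-q_k(e_k+v_k),\qquad p_k,q_k>0,\quad u_k,v_k\perp e.\tag{8}$$

**Lemma 1** *Suppose that (8) holds at iteration $k$ with $1+u_k^Tv_k>0$. Then*

$$h_k:=\frac{\alpha_kq_k}{p_k}=\omega_k\frac{1+u_k^Tv_k}{1+v_k^TAv_k}.\tag{9}$$

*Suppose also that $\omega_k>1$ and $h_k>1$. Then $g_{k+1}$ has the form (8), with*

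$$p_{k+1}=(h_k-1)p_k,\qquad u_{k+1}=\frac{u_k-h_kAv_k}{h_k-1},\tag{10}$$

*and*

$$\lambda_{k+1}=\frac{1-u_{k+1}^Tv_k}{\sqrt{(1+\|u_{k+1}\|^2)(1+\|v_k\|^2)}}.$$

*Put*

$$c_k=\eta\lambda_{k+1}\frac{1-u_k^Tu_{k+1}}{1+\|u_k\|^2},\qquad \bar b_k=\frac{\omega_k-1}{\omega_k}\cdot\frac{1+\|u_{k+1}\|^2}{1-u_{k+1}^Tv_k}.$$

*For every $\beta_{k+1}$, the number $b_k=(1-\lambda_{k+1})\beta_{k+1}^{\rm new}q_k/p_{k+1}$ lies in $[0,(1-\lambda_{k+1})\bar b_k]$. If $D_k:=1+c_k-b_k>0$, then $d_{k+1}$ has the form (8), with*

$$v_{k+1}=\frac{u_{k+1}-c_ku_k+b_kv_k}{D_k}.\tag{11}$$

*Proof* We have $-g_k^Td_k=p_kq_k(1+u_k^Tv_k)$ and $d_k^TAd_k=q_k^2(1+v_k^TAv_k)$, which give (9). Relation (10) follows from $g_{k+1}=g_k+\alpha_kAd_k$.

Next, $g_{k+1}^Td_k=p_{k+1}q_k(1-u_{k+1}^Tv_k)$, and this is positive by (5). This gives the formula for $\lambda_{k+1}$. By (5) again,

$$d_k^T(g_{k+1}-g_k)=\frac{\omega_k}{\omega_k-1}g_{k+1}^Td_k.$$

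Hence $\beta_{k+1}^{\rm DY}=\bar b_kp_{k+1}/q_k>0$, and the range of $b_k$ follows from (4).

Finally, $g_{k+1}^Tg_k=-p_kp_{k+1}(1-u_k^Tu_{k+1})$, so (3) reads

$$d_{k+1}=-p_{k+1}\left[(e_{k+1}+u_{k+1})+b_k(e_k+v_k)-c_k(e_k+u_k)\right].$$

Since $e_k=-e_{k+1}$, this proves (11). □

### 3.1 An explicit lower bound

**Theorem 1** *Let $\kappa\ge2$, $\eta\ge0$ and $0<t\le1/10$. Put*

$$\bar c=\frac{\eta(1-t)}{(1+t)^{3/2}},\qquad \ell=\frac{1-\bar c}{1+\bar c},\qquad m_*=\frac{\ell}{1-4t},$$

*and assume that $t\ell\ge\delta/(1-\delta)$. For every member, Algorithm 1 is well defined and its steps satisfy (2) for every $\sigma\in(\delta,1)$. Moreover,*

$$f(x_{k+1})=\left(\frac{\kappa-m_k}{\kappa+m_k}\right)^2f(x_k),\qquad \ell\le m_k\le\min\left\{\tfrac32,\ m_*+(4t)^{k-1}\right\}.\tag{12}$$

*Proof* The assumption gives $0\le\bar c<1$ and $0<\ell\le1$. We show by induction that (8) holds with

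$$u_k=\sqrt t\,w,\qquad v_k=m_k\sqrt t\,w,\qquad \ell\le m_k\le\tfrac32.$$

This is true for $k=1$ with $m_1=1$. Assume it for $k$ and write $m=m_k$.

Choose $\alpha_k$ so that $h_k=2\kappa/(\kappa+m)$. Then

$$h_k-1=1-\frac{h_km}{\kappa}=\frac{\kappa-m}{\kappa+m}>0,\qquad \omega_k-1=\frac{\kappa-m}{\kappa+m}\cdot\frac{1-tm}{1+tm},$$

where the second identity comes from (9). Thus

$$1<\omega_k\le\frac2{1+tm}\le\frac2{1+t\ell}\le2-2\delta,$$

and (6) holds. By (10), $u_{k+1}=u_k$, so this is the step of Algorithm 1. Since $f(x_k)=\frac12p_k^2(1+\kappa t)$, the equality in (12) follows.

We now estimate $b=b_k$ and $c=c_k$. Lemma 1 gives

$$\lambda_{k+1}=\Lambda(m):=\frac{1-tm}{\sqrt{(1+t)(1+tm^2)}},\qquad c=\bar c\,\frac{1-tm}{\sqrt{1+tm^2}},\qquad \bar b_k\le\frac{1+t}2,$$

where the last bound uses $\omega_k\le2/(1+tm)$. Therefore

$$0\le\bar c-c\le\bar c\left(tm+\tfrac12tm^2\right)\le\tfrac74\bar c\,tm,\qquad c\ge0.7\,\bar c.\tag{13}$$

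The function $\Lambda$ decreases on $[0,3/2]$, and $\Lambda_0=\Lambda(3/2)$ satisfies

$$1-\Lambda_0^2=\frac{25t/4}{(1+t)(1+9t/4)},\qquad (1+\tfrac94t)(1+\Lambda_0)\ge(1+\tfrac94t)+(1-\tfrac32t)\ge2.$$

It follows that

$$0\le b\le\tfrac12(1+t)(1-\Lambda_0)\le\tfrac{25}{16}t\le\tfrac5{32}.\tag{14}$$

In particular $D_k>0$, and (11) gives

$$m_{k+1}=\frac{1-c+bm}{1+c-b},\qquad \ell\le\frac{1-c}{1+c}\le m_{k+1}\le\frac{1+bm}{1-b}\le\frac{79}{54}<\frac32.$$

This completes the induction.

For the remaining bound, we use $1-\ell=\bar c(1+\ell)$, $\ell\le m$, (13) and (14) to get

$$m_{k+1}-\ell=\frac{(1+\ell)(\bar c-c)+b(m+\ell)}{1+c-b}\le\frac{\frac{3.5\,\bar c}{1+\bar c}+\frac{25}8}{\frac{27}{32}+0.7\,\bar c}\;tm\le4tm.$$

The last inequality is equivalent to $2.8\bar c^2-0.45\bar c+0.25\ge0$, which always holds. Hence $m_{k+1}-m_*\le4t(m_k-m_*)$, and (12) follows from $m_1=1$. □

**Corollary 1** *Let $\kappa\ge2$. In each case below, there are a starting point and a step rule satisfying (2) such that every member has*

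$$N(\varepsilon)\ge M\left(\frac{\kappa-1}2\ln\frac1\varepsilon-2\right)\quad\text{for all }0<\varepsilon<1.\tag{15}$$

1. *If $\eta=0.4$ and $\delta\le0.01$, then $M=2$.*
2. *If $0\le\eta\le1$ and $\delta\le0.01$, then $M=(1-4\sqrt\delta)/(\gamma+\frac32\sqrt\delta)$.*
3. *If $1<\eta\le5/4$ and $\delta\le0.001$, then $M=(\eta-1)/(6\delta)$.*

*Proof* The logarithmic mean is at least the geometric mean. So for $0<m\le3/2$ and $\kappa\ge2$,

$$\ln\frac{\kappa+m}{\kappa-m}\le\frac{2m}{\sqrt{\kappa^2-m^2}}\le\frac{2m}{\kappa-1}.$$

By (12), $\sum_{k\le N}m_k\le m_*N+2$. This gives (15) whenever $0<M\le1/m_*$, and it remains to choose $t$.

Case 1: Take $t=1/44$. Then $0.377<\bar c<0.378$ and $0.451<\ell<0.453$. Hence $t\ell>1/99$ and $m_*=1.1\,\ell<1/2$.

Case 2: Take $t=\sqrt\delta$. The assumption of Theorem 1 becomes $\bar c\le(1-t-t^2)/(1+t-t^2)$. It holds because $\eta\le1$ and, for $t\le1/10$,

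$$(1-t)(1+t-t^2)\le1\le(1-t-t^2)(1+\tfrac32t)\le(1-t-t^2)(1+t)^{3/2}.$$

Also $\bar c\ge\eta(1-\frac52t)\ge\frac34\eta$, so

$$\ell-\gamma=\frac{2(\eta-\bar c)}{(1+\eta)(1+\bar c)}\le\frac{5\eta t}{(1+\eta)(1+3\eta/4)}\le\tfrac32t.$$

Case 3: The product $t\ell$ is continuous in $t$, vanishes at $t=0$, and exceeds $0.0012$ at $t=1/10$. Choose $t$ with $t\ell=\delta/(1-\delta)$. Then $1>\bar c\ge\eta(1-\frac52t)$, which gives $t>0.32(\eta-1)$. Therefore

$$m_*=\frac{\delta}{(1-\delta)t(1-4t)}\le\frac{6\delta}{\eta-1}.\qquad\square$$

**Remark 1** For fixed $\sigma$, the order $\kappa$ in (15) and the order $\kappa/\delta$ in Case 3 are the largest possible for a bound covering all members. Indeed, the member $\beta_k\equiv0$ has $-g_k^Td_k\ge\|g_k\|^2$ and $\|d_k\|\le(1+\eta)\|g_k\|$. By (5) and (6), any weak Wolfe step then gives

$$f(x_k)-f(x_{k+1})\ge\frac{(1-\sigma)\delta}{(1+\eta)^2}\|g_k\|^2\ge\frac{2(1-\sigma)\delta}{(1+\eta)^2\kappa}f(x_k).$$

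### 3.2 The rate under general long steps

Algorithm 1 stays in a plane and uses specially chosen steps. We now show that neither feature is needed when $\delta$ is small. Fix $0<\eta<1$. For a constant $\tau>0$ specified below, we use two assumptions.

- **A1** We have $\delta\le\tau$, and $2-4\delta\le\omega_k\le2-2\delta$ for all $k$.
- **A2** We have $g_1=p_1(e+u_1)$ with $p_1>0$ and $\|u_1\|^2\le\tau$, where $p_1e$ is the projection of $g_1$ onto the eigenspace of the eigenvalue $1$.

Assumption A1 includes the longest step allowed by (2).

Choose an orthonormal eigenbasis of $e^\perp$ with eigenvalues $a_i$, and denote coordinates in this basis by $u_{k,i}$, $v_{k,i}$ and $g_{k,i}$. Put

$$\bar a=\frac{1-\eta}8,\qquad I=\{i:a_i\le\bar a\},\qquad J=\{i:a_i>\bar a\},\qquad S_k=\sum_{i\in I}u_{k,i}^2.$$

In this subsection, all constants in $O(\cdot)$ depend only on $\eta$. The next lemma shows that no member can move the gradient away from the line spanned by $e$.

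**Lemma 2** *There is $\tau>0$, depending only on $\eta$, such that under A1 and A2 every member satisfies (8) and the following for all $k$:*

*(a) $|u_{k,i}|\le|u_{1,i}|$ and $|v_{k,i}|\le2|u_{1,i}|$ for $i\in J$;*

*(b) $v_{k,i}=\pi_{k,i}u_{k,i}$ with $\gamma/2\le\pi_{k,i}\le1$ for $i\in I$;*

*(c) $S_k\le40\tau/\gamma$.*

*Moreover, $u_{k,i}\to0$ and $v_{k,i}\to0$ for $i\in J$.*

*Proof* We use induction, taking $\tau$ small enough for the finitely many requirements below. Since $v_1=u_1$, the claims hold for $k=1$ with $\pi_{1,i}=1$.

Assume them up to $k$. For $j\le k$, the quantity $r_j=\delta+\|u_j\|^2+\|v_j\|^2$ is $O(\tau)$. By (9), $h_j=2+O(r_j)$, so Lemma 1 applies. It gives $\|u_{j+1}\|^2=O(r_j)$ and $\lambda_{j+1}=1+O(r_j)$. Thus

$$h_j=2+O(r_j),\quad b_j=O(r_j),\quad c_j=\eta+O(r_j),\quad D_j=1+\eta+O(r_j).\tag{16}$$

In particular, (8) holds at $k+1$.

*Part (a).* Let $i\in J$ and $a=a_i$. If $k=1$, then $(h_1-1)u_{2,i}=(1-h_1a)u_{1,i}$. Here $|1-h_1a|\le h_1-1$, because $a\le1$ and $h_1\bar a\ge2-h_1$.

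If $k\ge2$, we substitute (11) for $v_k$ in (10) and use

$$av_{k-1,i}=\frac{u_{k-1,i}-(h_{k-1}-1)u_{k,i}}{h_{k-1}}.\tag{17}$$

This gives $(h_k-1)u_{k+1,i}=P(a)u_{k,i}+Q(a)u_{k-1,i}$, where

$$P(a)=1-\frac{h_k}{D_{k-1}}\left(a-b_{k-1}\frac{h_{k-1}-1}{h_{k-1}}\right)=1-\frac{2a}{1+\eta}+O(\tau),$$

$$Q(a)=\frac{h_k}{D_{k-1}}\left(c_{k-1}a-\frac{b_{k-1}}{h_{k-1}}\right)=\frac{2\eta a}{1+\eta}+O(\tau).$$

Since $0<\eta<1$, we have $P(1)<0<Q(1)$. This yields the exact identity

$$|P(1)|+|Q(1)|=\frac{h_k}{D_{k-1}}(1+c_{k-1}-b_{k-1})-1=h_k-1.$$

At $a=\bar a$ both coefficients are positive, and their sum is

$$1-2\gamma\bar a+O(\tau)\le(1-\gamma\bar a)(h_k-1).$$

The function $|P|+|Q|$ is convex, because $P$ and $Q$ are affine. Interpolating between $\bar a$ and $1$, we obtain

$$|u_{k+1,i}|\le\big(1-\gamma\bar a(1-a_i)\big)\max\{|u_{k,i}|,|u_{k-1,i}|\}.\tag{18}$$

So $|u_{k+1,i}|\le|u_{1,i}|$ in both cases. By (11) and (16),

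$$|v_{k+1,i}|\le\frac{1+c_k+2b_k}{1+c_k-b_k}|u_{1,i}|\le2|u_{1,i}|.$$

*Part (b).* Let $i\in I$, $a=a_i$ and $\pi=\pi_{k,i}$. By (10), $u_{k+1,i}=\nu u_{k,i}$, where

$$\nu=\frac{1-h_ka\pi}{h_k-1}=1-2a\pi+O(r_k)\ge\tfrac12.$$

By (11), we can take

$$\pi_{k+1,i}=\frac{1-(c_k-b_k\pi)/\nu}{D_k}=\gamma-\frac{\eta}{1+\eta}\cdot\frac{2a\pi}{1-2a\pi}+O(r_k).\tag{19}$$

Since $2a\pi\le(1-\eta)/4$, the subtracted term lies in $[0,\gamma/3]$. As $\gamma<1$, this proves (b) for small $\tau$. We also record that

$$g_{k+1,i}=(1-h_ka_i\pi_{k,i})g_{k,i},\qquad 0<1-h_ka_i\pi_{k,i}<1\qquad(i\in I).\tag{20}$$

*Part (c).* Relations (10) and (20) give $S_{k+1}\le S_k/(h_k-1)^2$. Put $\Gamma_k=u_k^Tv_k-v_k^TAv_k$, and let $T_k$ be the contribution of the indices in $J$ to $\Gamma_k$. By (a), $|T_k|\le6\tau$. An index $i\in I$ contributes $\pi_{k,i}(1-a_i\pi_{k,i})u_{k,i}^2$. Hence

$$h_k=\omega_k\left(1+\frac{\Gamma_k}{1+v_k^TAv_k}\right),\qquad \frac\gamma3S_k+T_k\le\Gamma_k\le S_k+T_k.\tag{21}$$

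For small $\tau$ we have $v_k^TAv_k\le1$ and $\delta\le1/12$, so

$$\Gamma_k\ge6\delta\quad\Longrightarrow\quad h_k\ge(2-4\delta)(1+3\delta)\ge2+\delta.\tag{22}$$

If $S_k\ge36\tau/\gamma$, then $\Gamma_k\ge6\tau\ge6\delta$, and so $S_{k+1}\le S_k$. Otherwise $S_{k+1}\le(1+O(\tau))36\tau/\gamma\le40\tau/\gamma$. This completes the induction.

Finally, let $i\in J$. If $a_i=1$, then $u_{1,i}=0$ by A2, and (a) applies. If $a_i<1$, then $u_{k,i}\to0$ by (18), and $v_{k,i}\to0$ by (17). □

We can now determine the rate of every member.

**Theorem 2** *For each $0<\eta<1$, there are $\tau,C>0$, depending only on $\eta$, with the following property. Suppose that A1 and A2 hold, that $\kappa\ge2/\delta$, and that $g_1$ is not orthogonal to the eigenspace of the eigenvalue $1/\kappa$. Then every member satisfies*

$$1-\frac{2\gamma}\kappa(1+C\delta)\le\liminf_{k\to\infty}\|g_k\|^{1/k}\le\limsup_{k\to\infty}\|g_k\|^{1/k}\le1-\frac{2\gamma}\kappa(1-C\delta).$$

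*Proof* Take $\tau\le\bar a$ small enough for Lemma 2. For all large $k$, that lemma gives $|T_k|\le\delta/8$ and $\sum_{i\in J}(u_{k,i}^2+v_{k,i}^2)\le\delta$.

For such $k$, if $S_k\ge21\delta/\gamma$, then (21) and (22) give $S_{k+1}\le S_k/(1+\delta)^2$. Otherwise $S_{k+1}\le2S_k\le42\delta/\gamma$. Hence $S_k\le42\delta/\gamma$ from some index on, and then $r_k=O(\delta)$. By (16) and (19), for all large $k$,

$$h_k=2+O(\delta),\qquad \pi_{k,i}=\gamma+O(a_i+\delta)\quad(i\in I).\tag{23}$$

Choose $i$ with $a_i=1/\kappa$ and $g_{1,i}\ne0$. This index belongs to $I$. By (20), $g_{k,i}$ never vanishes, and by (23),

$$\frac{g_{k+1,i}}{g_{k,i}}=1-\frac{2\gamma}\kappa(1+O(\delta))$$

for large $k$. Since $\|g_k\|\ge|g_{k,i}|$, the lower bound follows.

For the upper bound, we claim that $h_ka_i\pi_{k,i}\ge2\gamma(1-C\delta)/\kappa$ for all $i\in I$ and large $k$, with a suitable $C$. If $a_i\ge2/\kappa$, this follows from $\pi_{k,i}\ge\gamma/2$ and $h_k=2+O(\delta)$. Otherwise $1/\kappa\le a_i\le\delta$, and it follows from (23).

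Put $\rho=1-2\gamma(1-C\delta)/\kappa$, and note that $\rho\ge1-\delta$. By (20), $p_k\sqrt{S_k}\le B\rho^k$ for some $B$ independent of $k$. For large $k$ there are two cases.

Case I: $S_k\le\delta/8$. Then $\Gamma_k\le\delta/4$, so $h_k-1\le(2-2\delta)(1+\delta/4)-1\le1-\delta$. Thus $p_{k+1}\le\rho p_k$.

Case II: $S_k>\delta/8$. Then $p_{k+1}\le2p_k\le2B\sqrt{8/\delta}\,\rho^k$.

It follows that $p_k\rho^{-k}$ is bounded. Since $\|g_k\|\le2p_k$, the upper bound holds. □

The Kantorovich rate is $1-2/(\kappa+1)$. In the setting of Theorem 2, every member therefore needs $\frac{1+\eta}{1-\eta}(1+O(\delta))$ times as many iterations per digit, asymptotically, as this rate prescribes. The constants do not depend on the dimension or on gaps between eigenvalues. We have not computed $\tau$, so for the constants of [3] the applicable result is Corollary 1.

## 4 Comparison with the HD method

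One may ask whether the long steps alone force order $\kappa$. To answer this, we run the HD method with the same relaxation factors. It is obtained from (3) by replacing $\lambda_k$ with $0$ and taking $\beta_k=\beta_k^{\rm HS}$.

**Theorem 3** *Let $\delta\le0.01$, $\kappa\ge2$, $\omega_k\equiv\omega=2-2\delta$ and $g_1=e+\sqrt{2\delta}\,w$.*

1. *There is $\chi\in(0,1)$, depending only on $\delta$, such that the HD method has $f(x_{K+1})\le\chi f(x_1)$ for some $K\le2+2\delta^{-1}\ln\kappa$.*
2. *If $0<\eta<1$, $2\delta\le\tau$ and $\kappa\ge1/\bar a$, with $\tau$ from Lemma 2, then every member satisfies*

$$f(x_{k+1})\ge\frac{2\delta\kappa}{1+2\delta\kappa}\left(1-\frac3\kappa\right)^{2k}f(x_1)\quad\text{for all }k.$$

*In particular, for fixed $\delta$ and $\kappa\to\infty$, every member needs $\Omega(\kappa)$ iterations to achieve the decrease in part 1.*

*Proof* For part 2, relations (16) and (20) give $|g_{k+1}^Tw|\ge(1-3/\kappa)^k\sqrt{2\delta}$. The claim follows from $f(x_{k+1})\ge\frac\kappa2(g_{k+1}^Tw)^2$ and $f(x_1)=\frac12+\delta\kappa$.

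For part 1, the iterates stay in the span of $e$ and $w$. We identify $u_k$ and $v_k$ with their coordinates along $w$, and put

$$z_k=u_kv_k,\qquad E_k=h_kv_k^2/\kappa.$$

If $u_ku_{k+1}<1$, then $g_{k+1}^Tg_k<0$ and so $\beta_{k+1}^{\rm HS}>\beta_{k+1}^{\rm DY}>0$. The computation in Lemma 1 then applies with $c_k=0$ and $b_k=\bar b_k$. As long as $h_k>1$ and $\bar b_k<1$, it gives

$$h_k=\omega(1+z_k)-E_k,\qquad u_{k+1}=\frac{1-E_k/z_k}{h_k-1}u_k,\qquad \bar b_k=\frac{(h_k-1)(1+u_{k+1}^2)}{h_k+E_k},$$

$$1+z_{k+1}=\frac{1+u_{k+1}^2}{\omega(1-\bar b_k)}=\frac{(1+z_k)(1+u_{k+1}^2)}{1+E_k-(h_k-1)u_{k+1}^2}.\tag{24}$$

Let $K$ be the first index with $E_1+\dots+E_K>\delta/4$, and $K=\infty$ if there is none. We claim that for $k\le K$ the representation (8) holds, with

$$0<u_k\le\sqrt{2\delta}\,(1+\delta/2)^{1-k},\qquad z_k\ge\tfrac32\delta.\tag{25}$$

This is true for $k=1$, where $z_1=2\delta$. Assume it up to some $k<K$. Then $E_k\le\delta/4$, so $h_k\ge2+\delta/2$ and $5/6\le1-E_k/z_k\le1$. This gives the bound on $u_{k+1}$. It also gives $u_ku_{k+1}<1$ and $(h_k-1)u_{k+1}^2\le u_k^2<1$, whence $\bar b_k<1$. By (24),

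$$\frac{1+z_k}{1+E_k}\le1+z_{k+1}\le(1+z_k)\frac{1+u_k^2}{1-u_k^2}.\tag{26}$$

Iterating the left inequality gives $1+z_{k+1}\ge(1+2\delta)\exp(-\delta/4)\ge1+\frac32\delta$, which proves the claim.

For $k<K$, (25) yields

$$\frac\delta4\ge E_k\ge\frac{z_k^2}{\kappa u_k^2}\ge\frac\delta\kappa(1+\delta/2)^{2k-2}.$$

Hence $K\le2+2\delta^{-1}\ln\kappa$.

In the rest of the proof, all bounds depend only on $\delta$. By (25) and the right inequality in (26), $z_k$ and $h_k$ are bounded for $k\le K$. Hence $v_{k+1}/v_k=z_{k+1}u_k/(z_ku_{k+1})$ is bounded for $k<K$. Since $v_1^2=2\delta$ and $v_k^2/\kappa\le E_k\le1$ for $k<K$, the quantity $v_k^2/\kappa$ is bounded for all $k\le K$. By (5), for such $k$,

$$\frac{f(x_k)-f(x_{k+1})}{f(x_k)}=\frac{2\delta h_k(1+z_k)}{1+\kappa u_k^2}=\frac{2\delta(1+z_k)E_k}{z_k^2+v_k^2/\kappa}\ge c_\delta E_k$$

with some $c_\delta>0$. Multiplying over $k\le K$ gives $f(x_{K+1})\le\exp(-c_\delta\delta/4)f(x_1)$. □

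## 5 Conclusions

In this work, we showed that the global convergence theorem of [3] cannot be strengthened to an accelerated rate by any choice of the conjugate parameter, for $0<\eta<1$ and $\delta\le0.01$. Under long weak Wolfe steps, the weight $1-\lambda_k$ suppresses that parameter. For small $\delta$ and large $\kappa$, the third term then makes the method slower than steepest descent by a factor close to $(1+\eta)/(1-\eta)$, on an open cone of starting points. The comparison with the HD method shows that the step-lengths alone do not explain the order $\kappa$.

These are statements about what the weak Wolfe conditions allow, and they do not conflict with the experiments in [3]. With exact steps, the member $\beta_k=\beta_k^{\rm HS}$ is the linear CGM, so some overshoot is necessary. Our results leave open the best worst-case rate of the family under a strong Wolfe line search with small $\sigma$.
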